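# Operations that Preserve Normalized Random Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies operations that turn independent normalized random measures (NRMs) into an NRM. For completely random measures (CRMs), we first show that subsampling, point transition and superposition generate every such operation. For NRMs the list is different. A continuous operation that has a power-law output for one full-support input either is constant or uses just one argument. It raises the weights of that argument to a power $p\ge1$, then deletes, rescales and moves the atoms independently. We find the exact conditions on these steps. For finite Lévy measures we obtain the full classification, with no continuity or power-law assumption. Finally, we deduce that no continuous rule mixes two arbitrary NRMs into an NRM, and that a hierarchical layer preserves the NRMs with finite Lévy measure exactly when it is stable.

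## 1 Introduction

This paper asks which operations can be placed in a network of NRMs so that independent NRM arguments always give an NRM. Chen, Buntine and Ding [CBD12, CDB12], following [LGF10], build such networks from superposition, subsampling and point transition. Is their list complete? There is also an asymmetry in it. Subsampling and point transition act on a probability measure, while superposition needs the total masses of the underlying CRMs. Can any rule combine two NRMs without this extra information?

Other constructions of dependent measures use covariate-dependent thinning [FFRW13] or independent multipliers on the jumps [CRBT13, GL17]; see [FW15] for a survey. These works show that particular operations preserve the class, and we prove converses. The closest converses we know concern unnormalized objects. They are the damage-model characterizations of binomial thinning of a Poisson variable [SS70] and the rigidity of equivariant Poisson splittings [JRR20]. When the intensity is fixed and known, many other transformations preserve the Poisson law [Bal05, Pri10]. We know of no earlier classification for NRMs.

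The difficulty is that an NRM determines its Lévy measure only up to a rescaling of the jumps [Pit03, CL23]. The scales of the outputs must be chosen so that the output Lévy measure is affine in the input. For infinite Lévy measures we read the scale from the small atoms, as with the diversity of [Pit03]. For finite ones we construct it by factorizing polynomials. The polynomials are the higher-order invariants of [AK62], and the use of entire functions follows the Cramér–Raikov theorems [Luk70].

Section 2 sets up the problem. Section 3 treats CRMs, and Section 4 gives the two main theorems, on NRMs. Section 5 applies them to superposition and hierarchies. All proofs are in Appendix A.

## 2 Background

This section fixes notation and says what an operation is. We use the Poisson mapping, marking and superposition theorems freely [Kin93].

### 2.1 Completely random and normalized measures

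Let $\mathbb X$ be a Polish space with a non-atomic probability measure $H$, and put $\mathbb S=(0,\infty)\times\mathbb X$. We write $|\cdot|$ for total mass. A discrete measure $\sum_kJ_k\delta_{x_k}$ is identified with its points $(J_k,x_k)\in\mathbb S$.

**CRMs and NRMs.** A *Lévy measure* is a measure $\nu$ on $\mathbb S$ that integrates $\min(1,t)$ and gives no mass to any set $(0,\infty)\times\{x\}$. We write $\tilde\mu\sim\mathrm{CRM}(\nu)$ if the points of $\tilde\mu$ are Poisson with mean $\nu$. Put $\mathcal N(\tilde\mu)=\tilde\mu/|\tilde\mu|$ and $\mathcal N(0)=0$. The law of $\mathcal N(\tilde\mu)$ is $\mathrm{NRM}(\nu)$.

The *dilation* $D_c\nu$ is the image of $\nu$ under $(t,x)\mapsto(ct,x)$. It gives the same NRM as $\nu$. The normalized generalized Gamma process (NGG) of index $a\in(0,1)$ has Lévy measure proportional to $t^{-1-a}e^{-t}\,dt\,H(dx)$.

**Gauges.** A *gauge* is a measurable function $g$ from finite discrete measures to $[0,\infty]$ that satisfies $g(c\tilde\mu)=cg(\tilde\mu)$ and is unaffected by changing finitely many atoms. A random measure $\mu$ is *gauged* if $0<g(\mu)<\infty$ a.s. for some gauge $g$.

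By Kolmogorov's zero–one law, a gauge is a.s. constant on each CRM. So if $\mu\sim\mathrm{NRM}(\nu)$ is gauged by $g$, then
$$\mu/g(\mu)\sim\mathrm{CRM}(D_{1/c}\nu),\quad\text{where } c \text{ is the value of } g \text{ on }\mathrm{CRM}(\nu).\tag{1}$$

The main example is $g_a(\tilde\mu)=\limsup_k k^{1/a}J_{(k)}$, where $J_{(k)}$ is the $k$th largest jump. By the law of large numbers it gauges every NRM with $\nu(t>r)\sim Cr^{-a}$ as $r\to0$, including the NGG.

### 2.2 Inputs and operations

**Inputs.** An *input* is a tuple $\nu=(\nu_1,\dots,\nu_n)$ of Lévy measures with densities relative to $t^{-1}dt\,H(dx)$. They need not be homogeneous. We also view $\nu$ as one measure on $\mathbb S_n=\{1,\dots,n\}\times\mathbb S$, and "a.e." refers to this reference measure.

An input is *finite* if every $\nu_i$ is finite, possibly zero, and *infinite* if every $\nu_i$ is infinite. It is *positive* if it is infinite and its densities are a.e. positive. *Under $\nu$*, the measures $\tilde\mu_i\sim\mathrm{CRM}(\nu_i)$ are independent and $\mu_i=\mathcal N(\tilde\mu_i)$.

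**Operations.** An *operation* is a Markov kernel $K$ from $n$-tuples of discrete measures to finite measures. It receives $(\tilde\mu_i)$ if it acts on CRMs, and $(\mu_i)$ if it acts on NRMs. It may not depend on $\nu$. It is *continuous* if convergence of the arguments in total variation implies convergence in law of the output, for the weak topology.

## 3 Operations on CRMs

This section shows that the three operations, applied to points of $\mathbb S$, are complete for CRMs.

**Standard operations.** Let $L$ be a sub-probability kernel from $\mathbb S_n$ to $\mathbb S$, and let $b$ be a Lévy measure. The operation $K_{L,b}$ treats each point $u$ of its arguments independently. It replaces $u$ by a draw from $L(u,\cdot)$, or deletes $u$ with the remaining probability. It then adds an independent $\tilde\mu_0\sim\mathrm{CRM}(b)$.

In the notation of [CBD12], this is $\tilde\mu_0\oplus\bigoplus_iT_i(S^{q_i}(\tilde\mu_i))$. Its output has mean measure $b+L\nu$, where $L\nu=\int L(u,\cdot)\,\nu(du)$.

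For finite inputs $\eta_1,\dots,\eta_d$, write $\eta_z=\sum_jz_j\eta_j$ and $\|z\|=\sum_j|z_j||\eta_j|$.

**Lemma 1 (Finite perturbations).** *Fix an input $\nu^0$.*

1. *Let $f:[0,\infty)^d\to\mathbb C$, $\beta\ge0$ and $r\in\mathbb N$. Suppose that for each $k\ge1$ some function $F_k$ of the output of an operation satisfies, under $\nu^0+\eta_z$,*
$$\mathbb EF_k=f(z)^k,\qquad \mathbb E|F_k|\le(\beta+\|z\|)^{rk}.$$
*Then $f$ is a polynomial of degree at most $r$.*
2. *Let $\Lambda$ be an additive, positively homogeneous map from finite inputs to measures on $\mathbb S$, with $|\Lambda\eta|\le|\eta|$. Then $\Lambda\eta=L\eta$ for a sub-probability kernel $L$.*
3. *If two operations have the same output law under $\nu^0+\eta$ for every finite input $\eta$, then their kernels agree a.s. under each of these inputs.*

**Theorem 1 (Completeness for CRMs).** *Fix an input $\nu^0$. Suppose the output of $K$ is a CRM under $\nu^0+\eta$ for every finite input $\eta$. Then there is one pair $(L,b)$ such that $K=K_{L,b}$ a.s. under all these inputs. If $\nu^0=0$ and $K$ is continuous, the equality holds a.s. under every input.*

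## 4 Operations on NRMs

This section introduces one family of operations and proves its completeness, first for infinite and then for finite Lévy measures.

**Power reweighting.** Let $p\in\mathbb R$, and let $Q$ be a sub-probability kernel from $\mathbb X$ to $\mathbb S$. Given $\mu=\sum_kw_k\delta_{x_k}$, draw $(\xi_k,y_k)$ independently from $Q(x_k,\cdot)$, setting $\xi_k=0$ with the remaining probability. Define
$$R_{p,Q}(\mu)=\mathcal N\Big(\sum_k\xi_kw_k^p\,\delta_{y_k}\Big).$$
The pair $(p,Q)$ is *admissible* if $p\ge1$ and the following hold:

- **(A)** $\inf_xQ(x,\mathbb S)>0$.
- **(B)** For some $C$, we have $\int\min(1,\xi t^p)\,Q(x,d\xi,dy)\le Ct$ for all $x$ and all $t>0$.
- **(C)** $\int Q(x,(0,\infty)\times\{y\})\,H(dx)=0$ for every $y$.

Subsampling and point transition are the case $p=1$, $\xi_k\in\{0,1\}$. Up to normalization, $R_{p,Q}$ is the standard operation with $b=0$ and
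$$L((t,x),\cdot)=D_{t^p}Q(x,\cdot).\tag{2}$$

The next lemma explains why powers appear. For $s\in(0,\infty)^n$, let $D_s$ dilate the $i$th component of an input by $s_i$.

**Lemma 2 (Changes of scale).** *Let $L$ be not a.e. zero. Suppose that for each $s$ there is $c(s)>0$ with*
$$D_{c(s)}b=b,\qquad LD_s\eta=D_{c(s)}L\eta\quad\text{for all finite inputs }\eta.\tag{3}$$
*Then, up to null sets, one of the following holds.*

- *(a) $b=0$, and $L$ vanishes outside one component of $\mathbb S_n$, where it has the form (2) with $p\neq0$.*
- *(b) On every component, $L$ does not depend on $t$.*

### 4.1 Infinite Lévy measures

Here the arguments are discrete probability measures with infinitely many atoms, and the output is a probability measure.

**Theorem 2 (Classification for infinite Lévy measures).** *For a continuous operation $K$, the following are equivalent.*

1. *Under every infinite input the output is an NRM with infinite Lévy measure, and under at least one positive input it is gauged.*
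2. *Either $K$ ignores its arguments and returns a fixed gauged NRM, or $K=R_{p,Q}(\mu_i)$ for one index $i$ and one admissible pair $(p,Q)$. The identity holds a.s. under every infinite input.*

*Every admissible $R_{p,Q}$ is continuous. It takes an NGG of index $a$ to an NRM gauged by $g_{a/p}$.*

**Remark.** Continuity cannot be dropped. Consider the operation that returns $\mathcal N(\mu_1/g_a(\mu_1)+\mu_2/g_a(\mu_2))$ when both gauges lie in $(0,\infty)$, and $\mu_1$ otherwise. By the zero–one law and (1), it satisfies condition 1. Yet it uses both arguments.

We do not know whether the gauge assumption can be dropped. The case left open is a continuous operation whose output is ungauged, as a Dirichlet process is, under every positive input.

### 4.2 Finite Lévy measures

Now the arguments are finitely supported probability measures or $0$. No gauge is available, and the following lemma takes its place.

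A *character* of frequency $\theta\in\mathbb R$ is a function $\chi(t,x)=t^{\mathrm i\theta}f(x)$, with $f$ complex, measurable and bounded by 1. A list of characters is *balanced* if its frequencies sum to zero. For a balanced list, the product of integrals $\prod_j\Phi(\chi_j)$ is unchanged when $\Phi$ is dilated.

**Lemma 3 (Linear lifting).** *Let $\mathcal C\subset\mathbb R^d$ be a convex cone with non-empty interior. Let $\Phi_z$, $z\in\mathcal C$, be finite measures on $\mathbb S$, with $\Phi_{z^*}\ne0$. Suppose that for every balanced list $\chi_1,\dots,\chi_r$, the function $z\mapsto\prod_j\Phi_z(\chi_j)$ is zero or a homogeneous polynomial of degree $r$. Then there is a unique family $\Psi_z$, linear in $z$, such that each $\Psi_z$ is a dilation of $\Phi_z$ and $\Psi_{z^*}=\Phi_{z^*}$.*

**Theorem 3 (Classification for finite Lévy measures).** *An operation gives an NRM with finite Lévy measure under every finite input if and only if it agrees, a.s. under every finite input, with one of the following.*

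- *(a) $R_{p,Q}(\mu_i)$, for one index $i$, a real $p\ne0$, and a kernel $Q$ satisfying (C).*
- *(b) $\mathcal N\big(\tilde\mu_0+\sum_{i,k}\xi_{ik}\delta_{y_{ik}}\big)$. Here $\tilde\mu_0$ is an independent CRM with finite Lévy measure. The pairs $(\xi_{ik},y_{ik})$ are drawn as above at the atom locations of $\mu_i$, from kernels $Q_i$ satisfying (C).*

Thus an operation that uses two arguments must discard the weights of both.

## 5 Superposition and Hierarchies

This section applies the classification to the two ways in which [CBD12, CDB12] join NRMs into a network.

**Corollary 1 (No mixing rule).** *Let $K$ be a continuous operation with output $W\mu_1+(1-W)\mu_2$, where the law of $W\in[0,1]$ may depend on $(\mu_1,\mu_2)$. Suppose the output is an NRM under every infinite input. Then either $W=1$ a.s. under every infinite input, or $W=0$ a.s. under every infinite input.*

The known superpositions avoid this obstruction by using more than the two probability measures. The one in [CBD12] uses the random total masses, and the one in [LGF10] uses the concentration parameters.

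A hierarchical layer draws an NRM whose base measure is $\mu=\sum_kw_k\delta_{x_k}$. It is the operation
$$\mathcal H(\mu)=\mathcal N\Big(\sum_k\sigma_k(Mw_k)\,\delta_{x_k}\Big),$$
where $M>0$ and the $\sigma_k$ are independent driftless subordinators with a common infinite Lévy measure $\rho$.

**Corollary 2 (Hierarchical layers).** *The layer $\mathcal H$ gives an NRM under every finite input if and only if $\rho(dt)=Ct^{-1-a}dt$ for some $C>0$ and $a\in(0,1)$. In that case it is an admissible power reweighting with $p=1/a$, so it gives an NRM under every input.*

That stable layers preserve NRMs is known; see [CD25]. The converse is the new part.

## A Proofs

### Proof of Lemma 1

*Part 1.* Condition on the number $m_j$ of points that come from each $\eta_j$. If $F$ is integrable under every $\nu^0+\eta_z$, then
$$\mathbb EF=e^{-\sum_jz_j|\eta_j|}\sum_{m\in\mathbb N_0^d}\mathbb E[F\mid m]\prod_j\frac{(z_j|\eta_j|)^{m_j}}{m_j!}.\tag{4}$$
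The conditional means do not depend on $z$, so the right side is entire. Its modulus is at most $e^{2\|z\|}$ times the value of $\mathbb E|F|$ at $(|z_1|,\dots,|z_d|)$.

Hence $f$ has an entire extension, and its $k$th power is the extension of $\mathbb EF_k$. This gives
$$|f(z)|^k\le e^{2\|z\|}(\beta+\|z\|)^{rk},\qquad z\in\mathbb C^d.$$
Take $k$th roots and let $k\to\infty$. Then $|f(z)|\le(\beta+\|z\|)^r$, and Liouville's theorem applies.

*Part 2.* Let $\gamma$ be a probability measure equivalent to the reference measure. The map $(A,B)\mapsto\Lambda(\gamma|_A)(B)$ is countably additive in each argument; in $A$ this follows from the mass bound. On standard Borel spaces it therefore extends to a measure on $\mathbb S_n\times\mathbb S$.

The first marginal is at most $\gamma$, so disintegration gives a sub-probability kernel $L$. We have $\Lambda\eta=L\eta$ when $d\eta/d\gamma$ is simple. The mass bound extends this to all $\eta$.

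*Part 3.* Let $G$ be the difference of the two kernels applied to a bounded test function, and put $\nu=\nu^0+\eta$. Take disjoint sets $A_j\subset\{t>\varepsilon\}$, with point counts $N(A_j)$, and numbers $s_j\ge1$.

Adding the finite input $\sum_j(s_j-1)\nu|_{A_j}$ multiplies the law of the arguments by a constant times $\prod_js_j^{N(A_j)}$. So $\mathbb E_\nu[G\prod_js_j^{N(A_j)}]=0$. All coefficients of this power series vanish, so $G$ has conditional mean zero given the counts. Such counts generate the $\sigma$-field, so $G=0$ a.s. Apply this to a countable determining class of test functions. ∎

### Proof of Theorem 1

Let $\Phi(\eta)$ be the output Lévy measure under $\nu^0+\eta$. Fix a Borel set $A\subset\mathbb S$ on which $t$ is bounded away from zero.

With probability $e^{-|\eta|}$, no point comes from $\eta$. Comparing the probabilities that the output has no point in $A$ gives
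$$\Phi(\eta)(A)\le\Phi(0)(A)+|\eta|.$$
The $k$th factorial moment of the output count in $A$ is $\Phi(\eta)(A)^k$. By Lemma 1(1), $\Phi(\eta_z)(A)$ is affine in $z$. Its slopes are non-negative because it is non-negative on the orthant.

Thus $\Phi(\eta)-\Phi(0)$, defined on these sets $A$, extends to a positive measure of mass at most $|\eta|$ that is linear in $\eta$. Lemma 1(2) gives $\Phi(\eta)=\Phi(0)+L\eta$.

Next take $\eta=\nu^0|_{t>\varepsilon}$, and consider the probability that the output has no point in $A$ under $\nu^0+z\eta$. By (4) with base input $\nu^0-\eta$, this agrees for $z\ge-1$ with an entire function. For $z\ge0$ it equals
$$\exp\{-\Phi(0)(A)-zL\eta(A)\},$$
so the same holds at $z=-1$. A probability is at most one, so $L\eta\le\Phi(0)$.

Letting $\varepsilon\to0$ shows that $b=\Phi(0)-L\nu^0$ is a Lévy measure. Now $K$ and $K_{L,b}$ have the same output laws, and Lemma 1(3) applies.

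For the last claim, delete the jumps of size at most $1/j$ from an arbitrary input. The truncated arguments converge in total variation. Their outputs under $K_{L,b}$ can be coupled to increase with $j$, and by continuity they converge in law to the output of $K$. So the increasing limit is finite and has that law. ∎

### Proof of Lemma 2

Choose a finite input $\eta$ with $L\eta\ne0$. No non-zero finite measure is invariant under a non-trivial dilation. So $c(s)$ is unique, and hence multiplicative.

Since $\eta$ has a density, $D_s\eta\to\eta$ in total variation as $s\to(1,\dots,1)$. This forces $c(s)\to1$. Therefore $c(s)=\prod_is_i^{p_i}$ for some real $p_i$.

Suppose $L$ is not a.e. zero on component $i$. Taking $\eta$ supported there shows that $p_j=0$ for all $j\ne i$. So if $L$ is non-zero on two components, every $p_j$ vanishes.

On component $i$, (3) says that for each $s>0$,
$$L((st,x),\cdot)=D_{s^{p_i}}L((t,x),\cdot)\quad\text{a.e.}$$
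By Fubini's theorem there is a $t_0$ for which this holds for a.e. $(s,x)$. This gives (2) with $p=p_i$.

If all $p_i=0$, we are in case (b). Otherwise $b$ is invariant under all dilations. Then $b(t>r)$ is constant in $r$ and tends to zero at infinity, so $b=0$. ∎

### Proof of Theorem 2

Assume condition 1. Write $P(\nu)$ for the output law under $\nu$. Let $\nu^0$ be a positive input whose output is gauged by $g$.

*Step 1: lifting to CRMs.* Let $\tilde K$ normalize its arguments, apply $K$, and divide the output $\mu$ by $g(\mu)$. Define it arbitrarily where this is impossible.

For a finite input $\eta$ we have $\eta\ll\nu^0$. So the law of the arguments under $\nu^0+\eta$ is absolutely continuous with respect to their law under $\nu^0$, and the output is still gauged by $g$. By (1), $\tilde K$ satisfies the hypothesis of Theorem 1. Hence $\tilde K=K_{L,b}$ a.s. under all these inputs.

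*Step 2: passing to other inputs.* For infinite inputs $\nu,\nu'$, put
$$\nu\diamond_j\nu'=\nu|_{t>1/j}+\nu'|_{t\le1/j}.$$
Realize this input by taking the large jumps from CRMs for $\nu$ and the small jumps from independent CRMs for $\nu'$. The normalized arguments converge a.s. in total variation to those for $\nu$. In particular, $P(\nu\diamond_j\nu')\to P(\nu)$.

Now take $\nu'=\nu^0$. The law of the arguments under $\nu\diamond_j\nu^0$ is absolutely continuous with respect to their law under $\nu^0$. So, conditionally on the CRMs and almost surely,
$$K(\mu_1,\dots,\mu_n)=\lim_{j\to\infty}\ \text{law of }\mathcal N(B+S_j+S_j^0).\tag{5}$$
Here $B\sim\mathrm{CRM}(b)$, while $S_j$ and $S_j^0$ are the images under $L$ of the large and small jumps. Since $L\nu^0$ is a Lévy measure, $|S_j^0|\to0$ a.s.

If $L=0$ a.e., (5) shows that $K$ is constant. From now on assume otherwise.

*Step 3: $L\nu$ is a Lévy measure for every infinite input $\nu$.* Since $L\nu\ll L\nu^0$, it charges no single location. Suppose it does not integrate $\min(1,t)$. Then $|S_j|\to\infty$ a.s., so finitely many extra points do not change the limit in (5). Thus $P(\nu+\eta)=P(\nu)$ for every finite input $\eta$.

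The same reasoning applies to $\nu|_{t\le1/j}$. Both $\nu$ and $\nu'\diamond_j\nu$ are finite perturbations of that input. Hence
$$P(\nu')=\lim_jP(\nu'\diamond_j\nu)=P(\nu)$$
for every infinite $\nu'$. By Step 1, $b+L(\nu^0+\eta)$ then does not depend on $\eta$, contradicting $L\ne0$.

Consequently $S_j$ increases to a finite measure $S$.

*Step 4: $b+L\nu$ is infinite for every infinite input $\nu$.* Suppose it is finite. After adding a finite input to $\nu$, we may assume it is also non-zero. By (5), $P(\nu)$ dominates the law of $\mathcal N(B+S)$ restricted to the event $B+S\ne0$. So the output has finite support with positive probability, contrary to condition 1.

It follows that $B+S\neq0$ a.s. Therefore $K$ is the normalization of $K_{L,b}$, a.s. under every infinite input.

*Step 5: changing scales.* The inputs $\nu^0+\eta$ and $D_s(\nu^0+\eta)$ give normalized arguments with the same law. Hence
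$$\mathrm{NRM}\big(b+LD_s(\nu^0+\eta)\big)=\mathrm{NRM}\big(b+L(\nu^0+\eta)\big).$$
The gauge equals 1 on the CRM on the right. On the CRM on the left it is a constant $c(s)\in(0,\infty)$. This constant does not depend on $\eta$, because $LD_s\eta$ is finite. By (1),
$$b+LD_s(\nu^0+\eta)=D_{c(s)}\big(b+L(\nu^0+\eta)\big).$$

All these measures are finite on each set $\{t>\varepsilon\}$, so we may subtract. Subtracting the case $\eta=0$ gives $LD_s\eta=D_{c(s)}L\eta$. By monotone convergence this also holds with $\nu^0$ in place of $\eta$. Subtracting again gives $b=D_{c(s)}b$. So Lemma 2 applies.

*Step 6: admissibility.* Choose a component on which $L$ is non-zero. There $L$ has the form (2), with $p=0$ in case (b). Put
$$\phi(t,x)=\int\min(1,\xi t^p)\,Q(x,d\xi,dy).$$

Suppose that none of the sets $\{t\le1,\ \phi>2^jt\}$ is null. Place on the $j$th set a density against which $t$ has integral $2^{-j}$. The sum is a Lévy density against which $\phi$ has infinite integral. Its mass is infinite since $\phi\le1$, and this contradicts Step 3.

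So $\phi\le Ct$ a.e. for some $C$. By continuity in $t$, (B) holds for $H$-a.e. $x$.

For $t\le1$ we have $\phi(t,x)\ge t^{\max(p,0)}\phi(1,x)$, and $\phi(1,\cdot)$ is not a.e. zero. So (B) forces $p\ge1$. We are therefore in case (a): only one component is used, and $b=0$.

Suppose that every set $X_j=\{x:Q(x,\mathbb S)\le2^{-j}\}$ has positive $H$-measure. Place unit mass on each $(2^{-j-1},2^{-j}]\times X_j$. This gives an infinite Lévy density with $L\nu$ finite, contradicting Step 4. So (A) holds outside an $H$-null set.

Redefine $Q$ on a null set so that (A) and (B) hold everywhere. Condition (C) holds because $\nu^0$ is positive and $L\nu^0$ charges no single location. This proves condition 2.

*The converse.* The constant case is clear, so let $(p,Q)$ be admissible. For every infinite input, (B) and (C) make $L\nu$ a Lévy measure, and (A) makes it infinite.

Let $\nu$ be the NGG Lévy measure of index $a$. The function $r^a\nu(t>r)$ is bounded and has a limit $C'>0$ as $r\to0$. Condition (B) gives $Q(x,\xi>r)\le Cr^{-1/p}$, so $\xi^{a/p}$ has uniformly bounded mean. By dominated convergence,
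$$r^{a/p}\,L\nu(t>r)\longrightarrow C'\iint\xi^{a/p}\,Q(x,d\xi,dy)\,H(dx)\in(0,\infty).$$
So $g_{a/p}$ gauges the output.

For continuity, couple two arguments $\mu,\mu'$, with weights $w_x,w'_x$, by using the same draw $(\xi_x,y_x)$ at each location. The unnormalized outputs differ in total variation by at most $\Delta=\sum_x\xi_x|w_x^p-w_x'^p|$. By (B), the mean value theorem and Hölder's inequality,
$$\mathbb E\min(1,\Delta)\le C\sum_x|w_x^p-w_x'^p|^{1/p}\le Cp^{1/p}2^{1-1/p}\Big(\sum_x|w_x-w'_x|\Big)^{1/p}.$$
Each unnormalized output is a.s. finite by (B) and non-zero by (A). So the normalized outputs converge in probability as $\mu'\to\mu$. ∎

### Proof of Lemma 3

Write $\langle\chi_1,\dots,\chi_r\rangle\in\mathbb C[z]$ for the polynomial of a balanced list. Concatenating lists multiplies their polynomials, and conjugating a list conjugates the coefficients. Put
$$e_\theta(t,x)=t^{\mathrm i\theta},\qquad \ell=\langle e_0\rangle,\qquad N_\chi=\langle\chi,\bar\chi\rangle.$$
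Then $\ell(z)=|\Phi_z|$ is a non-zero real linear form. As $\theta\to0$, $N_{e_\theta}\to\ell^2$ pointwise on $\mathcal C$, and hence coefficientwise.

Call $\chi$ *null* if $N_\chi=0$. A balanced list with no null character has a non-zero polynomial, since its product with its conjugate is $\prod_jN_{\chi_j}$. Irreducible polynomials are taken up to scalar factors.

*Step 1: multiplicities.* Let $\pi\ne\ell$ be irreducible. By the Nullstellensatz, there is a complex point where $\pi=0$ and $\ell\ne0$. Evaluating there gives $\delta_\pi>0$ such that $\pi\nmid N_{e_\theta}$ for $|\theta|<\delta_\pi$. Call a list of such $e_\theta$ *$\pi$-small*. The polynomial of a balanced $\pi$-small list divides a product of these $N_{e_\theta}$, so it is not divisible by $\pi$.

For non-null $\chi$, choose a $\pi$-small list $U$ that balances $\chi$. Let $v_\pi(\chi)$ be the multiplicity of $\pi$ in $\langle\chi,U\rangle$. It does not depend on $U$, since for another choice $U'$,
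$$\langle\chi,U\rangle\langle U',\bar U\rangle=\langle\chi,U'\rangle\langle U,\bar U\rangle.$$

For a balanced list of non-null characters, with balancing lists $U_j$,
$$\langle\chi_1,\dots,\chi_r\rangle\,\langle U_1,\dots,U_r\rangle=\prod_j\langle\chi_j,U_j\rangle.\tag{6}$$
Taking the $U_j$ to be $\pi$-small shows that $\pi$ has multiplicity $\sum_jv_\pi(\chi_j)$ in $\langle\chi_1,\dots,\chi_r\rangle$.

*Step 2: linear factors.* Put $d(\chi)=\sum_{\pi\ne\ell}v_\pi(\chi)\deg\pi$. Conjugation gives $v_{\bar\pi}(\bar\chi)=v_\pi(\chi)$, so
$$2d(\chi)=d(\chi)+d(\bar\chi)\le\deg N_\chi=2.$$
If $d(\chi)=1$, let $\lambda_\chi$ be the unique $\pi$ with $v_\pi(\chi)=1$. It is a linear form, because it divides a homogeneous polynomial. If $d(\chi)=0$, let $\lambda_\chi$ be $\ell$. In both cases $\lambda_{\bar\chi}$ is proportional to $\overline{\lambda_\chi}$.

For balanced lists of non-null characters, the two sides of
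$$\langle\chi_1,\dots,\chi_r\rangle=\prod_j\lambda_{\chi_j}\tag{7}$$
have the same degree and the same multiplicity at every $\pi\ne\ell$. So they are proportional. We now fix the scalars to make them equal.

Choose $\delta>0$ with $\Phi_{z^*}(e_\theta)\ne0$ for $|\theta|<\delta$. For these $\theta$, the form $\lambda_{e_\theta}$ divides $N_{e_\theta}$ and so is non-zero at $z^*$. Scale it so that $\lambda_{e_\theta}(z^*)=\Phi_{z^*}(e_\theta)$. Evaluation at $z^*$ proves (7) for lists of these characters.

For each other non-null $\chi$, fix a balancing list $U_\chi$ of such characters. Scale $\lambda_\chi$ so that (7) holds for $(\chi,U_\chi)$. Cancelling in (6) proves (7) in general. Setting $\lambda_\chi=0$ for null $\chi$ covers the remaining lists.

*Step 3: recovering a dilation.* For $|\theta|<\delta$, our scaling gives $\lambda_{e_{-\theta}}=\overline{\lambda_{e_\theta}}$. So $|\lambda_{e_\theta}|^2=N_{e_\theta}$ on $\mathbb R^d$, and these forms stay bounded as $\theta\to0$. Any limit $\lambda$ satisfies $\lambda\bar\lambda=\ell^2$ and $\lambda(z^*)=\ell(z^*)$. Hence $\lambda_{e_\theta}\to\ell$.

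Fix $z\in\mathcal C$ with $\ell(z)>0$. For small $\theta$, put
$$\kappa(\theta)=\lambda_{e_\theta}(z)/\Phi_z(e_\theta).$$
Then $|\kappa|=1$ and $\kappa(\theta)\to1$ as $\theta\to0$. Applying (7) to pairs and triples gives $\kappa(\theta+\theta')=\kappa(\theta)\kappa(\theta')$ near zero. So $\kappa(\theta)=c^{\mathrm i\theta}$ near zero, for some $c=c(z)>0$, and $c(z^*)=1$.

Now balance any $\chi$ of frequency $\theta$ by sufficiently small frequencies. Then (7) gives
$$\lambda_\chi(z)=c^{\mathrm i\theta}\Phi_z(\chi)=(D_c\Phi_z)(\chi).$$
Put $\Psi_z=D_c\Phi_z$. If instead $\ell(z)=0$, then $\Phi_z=0$ and $N_\chi(z)=0$, so $\lambda_\chi(z)=0$; put $\Psi_z=0$. Characters determine finite measures, so $\Psi_z$ is linear in $z$.

*Step 4: uniqueness.* Let $\Psi'$ be another such family. The linear forms $\lambda'_\chi(z)=\Psi'_z(\chi)$ also satisfy (7). For $|\theta|<\delta_\pi$, the form $\lambda'_{e_\theta}$ divides $N_{e_\theta}$ and so is not divisible by $\pi$. Hence $\pi$ has multiplicity $v_\pi(\chi)$ in $\lambda'_\chi$, and $\lambda'_\chi$ is proportional to $\lambda_\chi$.

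Evaluation at $z^*$ gives $\lambda'_{e_\theta}=\lambda_{e_\theta}$ for $|\theta|<\delta$. So if $\Psi'_z=D_c\Psi_z\ne0$, then $c^{\mathrm i\theta}=1$ near zero, and $c=1$. ∎

### Proof of Theorem 3

Sufficiency follows from the Poisson mapping and marking theorems.

For necessity, choose a Lévy measure $\Phi(\eta)$ for the output under each finite input $\eta$. Make the choice depend only on the output law, so that $\Phi(D_s\eta)=\Phi(\eta)$. Comparing the probabilities of a zero output gives
$$|\Phi(\eta)|\le|\Phi(0)|+|\eta|.\tag{8}$$
If $\Phi$ vanishes identically, we are in case (b). Otherwise fix $\eta^*$ with $\Phi(\eta^*)\ne0$.

For a balanced list and an output with points $(w_k,x_k)$, consider
$$F=\sum_{k_1,\dots,k_r\text{ distinct}}\ \prod_{j=1}^r\chi_j(w_{k_j},x_{k_j}).$$
Normalization does not change $F$, so the Poisson factorial moment formula gives
$$\mathbb EF=\prod_j\Phi(\eta)(\chi_j),\qquad \mathbb E|F|\le|\Phi(\eta)|^r.$$
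Repeating the list $k$ times raises both right sides to the power $k$. By (8) and Lemma 1(1), $\prod_j\Phi(\eta_z)(\chi_j)$ is a polynomial of degree at most $r$.

Take $\eta_1=\eta^*$. Lemma 3 then applies to the measures $u\,\Phi(\eta_{z/u})$ on the cone $\{u>0,\ z\ge0\}$, with base point $(u,z)=(1,(1,0,\dots,0))$.

Define $\Psi(\eta)$ using the lift for the pair $(\eta^*,\eta)$. For $\alpha,\alpha'\ge0$, the lift for $(\eta^*,\eta,\eta')$ restricts to a lift for $(\eta^*,\alpha\eta+\alpha'\eta')$. By uniqueness, $\Psi$ is therefore affine on all finite inputs. Each $\Psi(\eta)$ is a dilation of $\Phi(\eta)$. Uniqueness also shows that any two affine maps with this property differ by one fixed dilation.

Put $b=\Psi(0)$. The measure $\Psi(\eta)-b=\lim_{z\to\infty}\Psi(z\eta)/z$ is positive, and by (8) its mass is at most $|\eta|$. Lemma 1(2) gives $\Psi(\eta)=b+L\eta$. By Lemma 1(3), $K$ is a.s. the normalization of $K_{L,b}$.

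For each $s$, the map $\eta\mapsto\Psi(D_s\eta)$ is another affine lift of $\Phi$. So it equals $D_{c(s)}\Psi$ for some $c(s)$, which is (3). If $L=0$ a.e., we are in case (b). Otherwise Lemma 2 gives the two stated forms. Condition (C) follows by taking an $\eta$ with positive density, since $L\eta$ charges no single location. ∎

### Proof of Corollary 1

Take both arguments to be NGGs of index $a$. Their supports are a.s. disjoint. As $r\to0$, the number of output weights above $r$ is asymptotic to
$$\big(W^ag_a(\mu_1)^a+(1-W)^ag_a(\mu_2)^a\big)\,r^{-a}.$$
So the output is gauged, and Theorem 2 applies.

The output is therefore independent of one fixed argument, say $\mu_2$, under every infinite input. Since $\mu_2$ has no fixed atoms, it a.s. shares no atom with the output. This forces $W=1$. ∎

### Proof of Corollary 2

Suppose $\mathcal H$ gives an NRM under every finite input. Its output has exactly the atom locations of its argument, so Theorem 3 applies. Since $\mathcal H(0)=0$, we get $\mathcal H=R_{p,Q}$ a.s. for some real $p$, possibly zero. Arguments with one atom show that, for $H$-a.e. $x$, the kernel $Q$ neither deletes nor moves the atom.

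Fix $\theta$, and put $u(w)=\mathbb E\,(w^{-p}\sigma_1(Mw))^{\mathrm i\theta}$. For arguments with three atoms, compare the two formulas for the mean of the $\mathrm i\theta$th power of a ratio of output weights. Integrating over the locations gives
$$u(w_1)\overline{u(w_2)}=\Big|\iint\xi^{\mathrm i\theta}\,Q(x,d\xi,dy)\,H(dx)\Big|^2.$$
This holds for a.e. $w_1,w_2\in(0,\tfrac12)$, and hence for all of them by continuity. Expanding $|u(w_1)-u(w_2)|^2$ shows that $u$ is constant.

So the law of $w^{-p}\sigma_1(Mw)$ is the same for all $w\in(0,\tfrac12)$. If $\psi$ is the Laplace exponent of $\rho$, then $w\,\psi(vw^{-p})$ does not depend on such $w$. This excludes $p=0$ and gives $\psi(cv)=c^{1/p}\psi(v)$ for all $c,v>0$. The subordinator is driftless, so $a=1/p$ lies in $(0,1)$ and $\rho$ is stable.

Conversely, for stable $\rho$, the variable $\sigma_k(Mw)$ has the law of $w^{1/a}\xi$, where $\xi=\sigma_k(M)$. So $\mathcal H=R_{1/a,Q}$, where $Q(x,\cdot)$ is the law of $(\xi,x)$. Conditions (A) and (C) are immediate. Condition (B) follows from
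$$\mathbb E\min(1,\xi t^{1/a})\le2\,\mathbb E\big(1-e^{-\xi t^{1/a}}\big)\le2M\psi(1)\,t.\qquad∎$$
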